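# A Glass Phase without Disorder: Binary Sequences with Low Autocorrelation at a Small Fraction of the Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the periodic low autocorrelation model of $N$ Ising spins, keeping in the Hamiltonian the correlations at distances up to $\alpha N$, where $\alpha$ is a sufficiently small constant. The model is translation invariant and has no random parameters. We prove that it has a glass phase. For temperatures between $2\alpha^{1.0001}$ and $(4-o(1))\alpha/\ln(1/\alpha)$, the Gibbs measure shatters into exponentially many states, separated by extensive free energy barriers. Single spin-flip dynamics started from equilibrium stays trapped for a time exponential in $N$. In this window and at all higher temperatures, the logarithm of the partition function is given by the Golay–Bernasconi formula, with an error per correlation that vanishes with $\alpha$. In the window, the logarithm of the number of states is the Golay–Bernasconi entropy, in the same sense. The model with all distances included is not covered.

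## 1 Introduction

Two questions lie behind this paper. The first comes from communication theory: how many binary sequences have small autocorrelations? Golay [1] and Bernasconi [2] estimated this number by treating the correlations as independent Gaussian variables. The second comes from statistical mechanics: can a Hamiltonian with no disorder behave as a spin glass?

Marinari, Parisi and Ritort [3], and independently Bouchaud and Mézard [4], argued that the low autocorrelation model is such a system. They replaced its couplings by random ones and studied the resulting models with replicas. Among the random models of [3] is a family in which the number of correlations is an adjustable multiple of $N$. We study the deterministic counterpart of that family. A related model of tunable range was examined numerically in [5].

The rigorous work known to us does not reach the glass phase of these models.

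- Fixed moments of the energy at infinite temperature are computed in [6].
- For the deterministic two-body models built on the sine or Hadamard transform, the analogy with a random model is proved for a bounded number of steps of iterative algorithms (see [7] and its references). It is also proved for the free energy at temperatures high enough to guarantee rapid mixing [8].
- Sequences of vanishing energy density exist for all large $N$ [9].
- Shattering is proved for several models with random couplings [10–12], by averaging over the disorder.
- Shattering is also proved for ferromagnets built on expander codes [13]. That proof uses the linear structure of the code, and its hypotheses are verified for random graphs.

Here we prove shattering, and count the states, in a low autocorrelation model where neither disorder nor linearity is available. The price is that the range must be a small fraction $\alpha$ of the length.

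The main difficulty is to evaluate the partition function in the glass phase. A spin flip costs an energy of order $\alpha$, and we need temperatures well below $\alpha$, where the dynamics does not equilibrate. We first estimate the joint density of the correlations at a coarse resolution. We then prove that this density is essentially band limited along suitable lines, and use polynomial interpolation to pass to the fine resolution.

In section 2 we define the model and state the results. In section 3 we prove the regularity of the density. In sections 4 and 5 we obtain the Golay–Bernasconi approximation as an upper bound and as a lower bound. In section 6 we consider two replicas at a fixed distance and prove shattering. In section 7 we discuss the phase diagram, and section 8 contains our conclusions.

## 2 Definition of the Model and Main Results

The spins $\sigma_j=\pm1$ are labeled by $j\in\mathbb Z_N$. We put $R=\lfloor\alpha N\rfloor$ and

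$$C_k=\sum_{j\in\mathbb Z_N}\sigma_j\sigma_{j+k},\qquad H=\frac2N\sum_{k=1}^RC_k^2,\qquad Z=\sum_\sigma e^{-\beta H(\sigma)},\qquad \beta=\frac1T .$$

The periodic model of [3] corresponds to $\alpha=1/2$. We write $\mu_T$ for the Gibbs measure, $\langle\cdot\rangle$ for its average and $d$ for the Hamming distance. Throughout,

$$\gamma=10^{-4},\qquad L=\ln\frac1\alpha,\qquad T_d=\frac{4\alpha}{L},\qquad \delta_-=\frac{\alpha}{L^{13}},\qquad\delta_+=\frac{\alpha}{L^{12}} .$$

If the $C_k$ were independent Gaussians of variance $N$, we would have $Z=2^N(1+4\beta)^{-R/2}$, and the entropy would be

$$S_G=N\ln2-\frac R2\ln(1+4\beta)+\frac{2\beta R}{1+4\beta}.$$

**Theorem 1.** *For all sufficiently small $\alpha$, all $N\ge N_0(\alpha)$ and all $T\ge\alpha^{1+\gamma}$,*

$$\Big|\ln Z-N\ln2+\frac R2\ln(1+4\beta)\Big|\le\alpha^{1/110}R .$$

**Theorem 2.** *Fix $0<\epsilon<1/2$. Let $\alpha\le\alpha_0(\epsilon)$, $N\ge N_0(\alpha,\epsilon)$ and*

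$$2\alpha^{1+\gamma}\le T\le(1-\epsilon)T_d .$$

*There is a set $\Omega$ of configurations, with $\mu_T(\Omega)\ge1-e^{-\delta_-N/6}$, that has the following properties.*

*(a) Barriers. For every $\sigma\in\Omega$ and every integer $n\in[\delta_-N,\delta_+N]$,*

$$\Phi_n(\sigma):=\sum_{\sigma':\,d(\sigma,\sigma')=n}e^{-\frac\beta2\left(H(\sigma')-H(\sigma)\right)}\le e^{-n/2}.$$

*(b) Shattering. $\Omega$ is a union of clusters of diameter less than $\delta_-N$, at mutual distance greater than $\delta_+N$. Each cluster has Gibbs weight $e^{-S_G+O(R/L)}$, and there are $e^{S_G+O(R/L)}$ of them.*

*(c) Trapping. Take any Markov chain that flips at most one spin per step and preserves $\mu_{T'}$, where $0<T'\le2T$. If it starts at $\sigma\in\Omega$, it reaches distance $\delta_-N$ from $\sigma$ within $t$ steps with probability at most $t\,e^{-\delta_-N/2}$.*

**Conventions.** The letters $C,c$ denote positive constants depending at most on $\epsilon$. We always take $\alpha$ small and then $N$ large, and $o(1)$ refers to the limit $N\to\infty$ followed by $\alpha\to0$. We write $g_B$ for the centered Gaussian density with covariance $B$, and identify scalars with multiples of the identity. Relative entropy is denoted by $\mathrm{KL}$.

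For $y\in\mathbb R^N$ let $X(y)\in\mathbb R^R$ have coordinates $N^{-1/2}\sum_jy_jy_{j+k}$. With $s=T/4$ we have $\beta H=|X(\sigma)|^2/2s$. For $t\in\mathbb R^R$ put

$$\hat t(p)=2\sum_{k=1}^Rt_k\cos\frac{2\pi kp}N,\qquad p\in\mathbb Z_N .$$

The norms $\|\hat t\|_q$ refer to the uniform probability on $\mathbb Z_N$. The scalar product $t\cdot b$ is half the average of $\hat t\,\hat b$. Also $t\cdot X(y)=\frac12y^{\top}J_ty$, where the circulant matrix $J_t$ has entries $t_k/\sqrt N$ at distances $\pm k$ and eigenvalues $\hat t(p)/\sqrt N$.

To treat one and two replicas together, let $v\in\{0,\pm1\}^N$ have support $S$, with $|S|=\delta N$ and $\delta\le\delta_+$. Let $w$ vanish on $S$ and consist of independent uniform signs elsewhere. Then

$$X(w\pm v)=X(w)+X(v)\pm D,\qquad D=\sum_jw_jb_j,\qquad b_j=\Big(\frac{v_{j+k}+v_{j-k}}{\sqrt N}\Big)_{k\le R}.\tag{1}$$

Set $\Gamma_v=\sum_{j\in\mathbb Z_N}b_jb_j^\top$. We have $|b_j|^2\le2\delta$ and $\operatorname{Tr}\Gamma_v\le4\delta R$. Our basic object is

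$$p_{v,s}(a)=\mathbb E\Big[g_s\big(a-X(w)\big)\,e^{-|D|^2/2s_1}\Big],\qquad s_1=(1-\epsilon)\frac\alpha L .$$

For $v=0$ it does not depend on $\epsilon$, and

$$Z=2^N(2\pi s)^{R/2}\,p_{0,s}(0).\tag{2}$$

We use Talagrand's inequality [14]: if $f$ is convex and $\Lambda$-Lipschitz on $[-1,1]^n$, then for uniform signs

$$\mathbb P(|f-\mathbb Ef|>u)\le Ce^{-cu^2/\Lambda^2}.\tag{3}$$

We also use four standard facts [15].

- The bound (3) holds for every Lipschitz function of a standard Gaussian vector.
- Such a function satisfies $\operatorname{Var}f\le\mathbb E|\nabla f|^2$.
- A quadratic polynomial $f$ in uniform signs satisfies $\|f\|_{L^q}\le(q-1)\|f\|_{L^2}$ for $q\ge2$ (Bonami).
- Independent centered variables satisfy $\|\sum\xi_i\|_{L^q}\le C_q\big[(\sum\mathbb E\xi_i^2)^{1/2}+(\sum\mathbb E|\xi_i|^q)^{1/q}\big]$ for $q\ge 2$ (Rosenthal).

## 3 The Fourier Transform and the Regularity of the Density

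We first show that the characteristic function of $X(w)$ is very small outside an explicit set. As is usual for quadratic forms, the Cauchy–Schwarz inequality reduces this to a product of cosines.

**Lemma 3.** *Let $M$ be a real matrix with at most $N$ rows $M_j$ and with $n$ columns, where $\alpha N\le n\le N$. Suppose that*

$$\sum_j|M_j|^2\le\alpha^{-2\gamma}n,\qquad\sum_j|M_j|^4\le\alpha^\gamma n,$$

*and that at least $n/4$ singular values of $M$ are at least $\varsigma$. Put $\zeta=\min(\varsigma^2,\alpha^{4\gamma})$. Then, for every vector $y$ and for uniform $x\in\{\pm1\}^n$,*

$$\mathbb E\prod_j|\cos(Mx+y)_j|\le Ce^{-c\zeta n}.$$

*Proof.* The product is at most $e^{-\zeta n/128}$ unless

$$|Mx+y-\pi z|\le\sqrt{\zeta n}/8\tag{4}$$

for some integer vector $z$.

Fix $z$, and let $P$ project on the first $\lceil n/4\rceil$ right singular directions. Then (4) implies $|Px-x_0|\le\sqrt n/8$ for a fixed vector $x_0$. The function $|Px-x_0|$ is convex and 1-Lipschitz, with mean square at least $n/4$. By (3), the probability of (4) is at most $Ce^{-cn}$. It remains to limit the number of relevant $z$.

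Write $M=M_1+M_2$, where $M_2$ carries the $r=\lceil n/L^2\rceil$ largest singular values $\varsigma_1,\dots,\varsigma_r$. Their mean is at most $\alpha^{-\gamma}L$, and so is $\|M_1\|$. By comparison of volumes, the ellipsoid that contains the vectors $M_2x$ has a net of radius $\sqrt{\alpha n}$ with at most

$$\prod_{i\le r}C\big(1+\varsigma_i/\sqrt\alpha\big)\le e^{Cn/L}$$

points.

Let $f(x)$ be the distance from $M_1x$ to the cube with sides $[-\frac12,\frac12]$. The rows of $M_1$ are projections of those of $M$. Hence $\mathbb Ef^2\le\sum_j\mathbb E(M_1x)_j^4\le3\alpha^\gamma n$. By (3), we have $f\le3\sqrt{\alpha^\gamma n}$ outside an event of probability $Ce^{-c\alpha^{3\gamma}n/L^2}$.

Suppose that this bound and (4) hold. Let $u$ be the net point for $M_2x$, and let $\pi z^0$ be the lattice point nearest to $y+u$. The vector $\pi z-y-u$ is within $5\sqrt{\alpha^\gamma n}$ of the cube. Its $j$-th coordinate is at distance at least $|z_j-z_j^0|$ from $[-\frac12,\frac12]$. Thus $|z-z^0|^2\le25\alpha^\gamma n$.

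For each $u$ this leaves at most $e^{C\alpha^\gamma Ln}\le e^{n/L}$ values of $z$. A union bound over $u$ and $z$ finishes the proof. ∎

Let $t'$ be obtained from $t$ by setting to zero the coordinates of modulus greater than $\alpha^{2\gamma}\sqrt N$.

**Lemma 4.** *If $|t|^2\le\frac12\alpha^{-2\gamma}N$ and $\|\widehat{t'}\|_1\ge\alpha^{-15\gamma}\sqrt R$, then for every $h\in\mathbb R^N$*

$$\big|\mathbb E\,e^{i\,t\cdot X(w)+i\,h\cdot w}\big|\le e^{-\alpha^{-\gamma}R}.$$

*Proof.* We look for a submatrix of $J_t$ to which Lemma 3 applies.

*Choice of a scale.* Let $J=J_{t'}$, with eigenvalues $\lambda(p)$. Then $\|\lambda\|_2^2\le\alpha^{-2\gamma}$. Let $\lambda^*$ be the left-continuous decreasing rearrangement of $|\lambda|$ on $(0,1]$. Put $\kappa_0=\alpha^{7\gamma}$, let $W$ be the maximum of $x\lambda^*(x)$ on $(0,\kappa_0]$, and let $\kappa$ attain it. Splitting the first integral below at $\alpha^2$, we get

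$$\int_0^{\kappa_0}\lambda^*\le\alpha^{1-\gamma}+2LW,\qquad\int_{\kappa_0}^1\lambda^*\le\frac W{\kappa_0}.$$

The lower bound on $\|\lambda\|_1$ therefore gives $W\ge\frac14\alpha^{1/2-8\gamma}$, and then $\int_0^{\kappa_0}\lambda^*\le3LW$. Put $\nu=\kappa_0\kappa$. Since $W^2\le\kappa\alpha^{-2\gamma}$,

$$c\,\alpha^{1-7\gamma}\le\nu\le\kappa_0^2,\qquad \nu W^2/\kappa\ge c\,\alpha^{1-9\gamma}.\tag{5}$$

*Choice of the columns.* Let $I$ contain each site independently with probability $\nu$. All statements about $I$ below hold with probability $1-o(1)$. In particular, $|I|=(1+o(1))\nu N$.

Let $P$ be the circulant projection on the frequencies where $|\lambda|\ge W/\kappa$. Its diagonal entries equal some $\kappa'\ge\kappa$, and

$$\mathbb E\|P_{I,I}-\kappa'\|_{HS}^2\le\nu^2N\kappa'\le\kappa_0\,\kappa'^2\,\nu N .$$

So all but $o(\nu N)$ eigenvalues of $P_{I,I}$ exceed $\kappa/2$. Since $J^2\ge(W/\kappa)^2P$, all but $o(\nu N)$ singular values of $J_{\mathbb Z_N,I}$ exceed $W/\sqrt{2\kappa}$.

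The entries of $J$ are at most $\alpha^{2\gamma}$ in modulus, so

$$\mathbb E\sum_j\Big(\sum_{a\in I}J_{ja}^2\Big)^2\le\nu N\big(\alpha^{2\gamma}+\nu\alpha^{-4\gamma}\big).$$

The sum under this expectation is therefore at most $\frac12\alpha^\gamma\nu N$.

*Choice of the rows.* Let $\mathcal K$ consist of $0$ and the distances $\pm k$ with $t_k\ne t'_k$. Then $|\mathcal K|\le2\alpha^{-6\gamma}$, and $J$ vanishes at these distances. We delete the rows in $I+\mathcal K$.

To estimate the loss, write $J=J_1+J_2$. Here $J_2$ is the part carried by a symmetric set of frequencies where $|\lambda|$ is largest, of size between $\nu N/11$ and $\nu N/10$. The entries of $J_2$ are at most $3LW$ in modulus. Hence so are those of $J_1$ at the distances in $\mathcal K$. A column of $J_1$ has squared norm at most

$$\int_{\nu/11}^{\kappa_0}\frac{W^2}{x^2}\,dx+\frac{W^2}{\kappa_0^2}\le\frac{12W^2}\nu .$$

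If $j-a\notin\mathcal K$, the event $\{a\in I,\ j\in I+\mathcal K\}$ has probability at most $|\mathcal K|\nu^2$. It follows that

$$\mathbb E\|(J_1)_{I+\mathcal K,I}\|_{HS}^2\le\nu N\,|\mathcal K|\,(9L^2+12)\,W^2=o(1)\,\nu N\,W^2/\kappa .$$

The deleted block thus has at most $\nu N/10+o(\nu N)$ singular values above $W/(5\sqrt\kappa)$.

Finally delete the rows and columns in $S$, of which there are $o(\nu N)$. Call the remaining matrix $M$. By Weyl's inequalities it satisfies the hypotheses of Lemma 3, with $\varsigma=W/(2\sqrt\kappa)$. It is also a submatrix of $J_t$, and its row and column sets are disjoint.

*Conclusion.* Condition on the spins outside these two sets. The only term of the phase that couples the row spins $x''$ to the column spins $x$ is $x''\cdot Mx$. The Cauchy–Schwarz inequality in $x''$ bounds the squared modulus of the conditional expectation by

$$\mathbb E_{x,x'}\prod_j|\cos(Mx-Mx')_j| ,$$

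where $x'$ is an independent copy of $x$. By Lemma 3 and (5), this is at most $C\exp(-c\alpha^{1-3\gamma}N)$. ∎

Fix $q=2/\gamma$. We call $b\in\mathbb R^R$ *flat* if

$$\|\hat b\|_q\le\alpha^{0.012}\sqrt R\qquad\text{and}\qquad\max_k|b_k|\le N^{1/3}.$$

The next statement says that a flat translation takes a near maximum of the density to another near maximum.

**Proposition 5.** *Let $\frac14\alpha^{1+\gamma}\le s\le1$ and $p=p_{v,s}$, and suppose that $p^*=\max p\ge e^{-LR}$. If $p(a)\ge p^*e^{-\theta R}$ with $\alpha^{1/100}\le\theta\le1/L$, then for every flat $b$*

$$p(a+b)\ge p^*e^{-CL\theta R}.$$

*Proof.* We have

$$p(a)=(2\pi)^{-R}\int\varphi(t)\,e^{-s|t|^2/2-i\,t\cdot a}\,dt,\qquad\varphi(t)=\mathbb E\,e^{i\,t\cdot X(w)-|D|^2/2s_1}.$$

The factor $e^{-|D|^2/2s_1}$ is a Gaussian average of factors $e^{ih\cdot w}$, so Lemma 4 applies to $\varphi$. Let $\tilde p$ be the same integral restricted to the symmetric set

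$$\mathcal M=\Big\{t:\ |t|^2\le\tfrac12\alpha^{-2\gamma}N,\ \ \|\widehat{t'}\|_1\le\alpha^{-15\gamma}\sqrt R\Big\}.$$

Then $\tilde p$ is real, and

$$|p-\tilde p|\le(\pi s)^{-R/2}\Big(e^{-\alpha^{-\gamma}R}+e^{-s\alpha^{-2\gamma}N/8}\Big)\le e^{-2LR}.\tag{6}$$

For $t\in\mathcal M$, Hölder's inequality gives

$$|t'\cdot b|\le\tfrac12\|\widehat{t'}\|_1^{1-\gamma}\,\|\widehat{t'}\|_2^{\gamma}\,\|\hat b\|_q\le\tfrac12\alpha^{0.012-16\gamma}R .$$

The vector $t-t'$ has at most $\alpha^{-6\gamma}$ nonzero coordinates, so $|(t-t')\cdot b|\le\alpha^{-4\gamma}N^{5/6}$. Therefore $|t\cdot b|\le\theta R$ on $\mathcal M$.

The function $f(x)=\tilde p(a+xb)$ thus has its frequencies in $[-\theta R,\theta R]$, and $|f|\le2p^*$ on the real line. Bernstein's inequality for such functions gives $|f^{(n)}|\le2p^*(\theta R)^n$.

Interpolate $f$ at $n=\lceil20\theta R\rceil$ equally spaced nodes running from $1$ to $1+\alpha$. The interpolation error at $0$ is at most $2p^*(2\theta R)^n/n!\le2p^*e^{-n}$, whereas $f(0)\ge\frac12p^*e^{-\theta R}$. The moduli of the Lagrange coefficients at $0$ sum to at most

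$$\frac{(4(n-1)/\alpha)^{n-1}}{(n-1)!}\le\Big(\frac{4e}\alpha\Big)^n .$$

So $|f(x)|\ge p^*e^{-CL\theta R}$ at one of the nodes. By (6), a bound of the same form holds for $p(a+xb)$.

Finally, $g_s(u)^2=g_s(u+y)g_s(u-y)e^{|y|^2/s}$. The Cauchy–Schwarz inequality then gives

$$p(a+xb)^2\le p(a+b)\,p^*\,e^{(x-1)^2|b|^2/s}.$$

The last exponent is at most $4\alpha^{1-\gamma}R$. ∎

## 4 The Golay–Bernasconi Approximation as an Upper Bound

When the spins are revealed in order along the chain, the vector of correlations is a martingale. We use the following Gaussian bound.

**Lemma 6.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be uniform signs. Let $a_j\in\mathbb R^r$ depend only on $\varepsilon_1,\dots,\varepsilon_{j-1}$, with $|a_j|^2\le\rho_js$ for deterministic $\rho_j\le1$. Put $Y=\sum\varepsilon_ja_j$ and $\Gamma=\sum a_ja_j^\top$. Let $B\ge0$ be a deterministic matrix, and let $\mathcal E$ be an event on which $\Gamma\le B$ and $\operatorname{Tr}(B-\Gamma)\le\Delta$. Then for every $z$*

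$$\mathbb E\big[g_s(Y-z)1_{\mathcal E}\big]\le(2\pi)^{-r/2}\det(B+s)^{-1/2}\exp\Big(\frac\Delta{2s}+C\sum_j\rho_j^2\Big).$$

*Proof.* Let $Y_j$ be the partial sums, and put $B_j=B+s-\sum_{i\le j}a_ia_i^\top$. This matrix is known before $\varepsilon_j$ is revealed. Let $V_j=g_{B_j}(Y_j-z)$ if $B_j\ge s$, and $V_j=0$ otherwise.

When $B_j\ge s$, put $\rho=a_j\cdot B_j^{-1}a_j\le\rho_j$ and $y=a_j\cdot B_j^{-1}(Y_{j-1}-z)$. The formulas for a rank one perturbation give

$$\frac{\mathbb E[V_j\mid\varepsilon_{<j}]}{V_{j-1}}=\sqrt{1+\rho}\;e^{-\rho/2}\,\cosh(y)\,e^{-y^2/(2(1+\rho))}\le e^{C\rho^2}.$$

For the inequality, use $\ln\cosh y\le y^2/2-cy^4$ when $|y|\le4$, and $\ln\cosh y\le y^2/4$ otherwise. Hence $\mathbb EV_n\le V_0\,e^{C\sum\rho_j^2}$. On $\mathcal E$,

$$V_n\ge g_s(Y-z)\det(B_n/s)^{-1/2}\ge g_s(Y-z)\,e^{-\Delta/2s}.\qquad∎$$

**Proposition 7.** *Let $s\ge\frac14\alpha^{1+\gamma}$, and suppose that $s\le1$ or $v=0$. Then*

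$$\max_ap_{v,s}(a)\le\big(2\pi(1+s)\big)^{-R/2}\det\Big(1+\frac{\Gamma_v}{s_1}\Big)^{-1/2}\exp\Big(\alpha^{1/105}R+\frac{\delta N}L\Big).$$

*Proof.* The determinant lies between $1$ and $e^R$. We assume first that $s\ge\alpha^{1/12}$.

*The covariance.* Put $\chi=\sqrt{s/s_1}$, so that $\chi^2\delta\le1$, and

$$c_j=\Big(\big(w_{j-k}/\sqrt N\big)_{k\le R},\ \chi b_j\Big)\in\mathbb R^{2R},\qquad\tilde\Gamma=\sum_{j\in\mathbb Z_N}c_jc_j^\top .$$

Write $r_{yy'}(m)=N^{-1}\sum_iy_iy'_{i+m}$. The diagonal blocks of $\tilde\Gamma$ are $\big(r_{ww}(k-l)\big)$ and $\chi^2\Gamma_v$. Its off-diagonal block is $\chi\big(r_{wv}(k+l)+r_{wv}(k-l)\big)$.

Let $V(m)$ equal $1$ for $|m|\le2R$, equal $0$ for $|m|\ge4R$, and be linear in between. The corresponding de la Vallée Poussin kernel has $L^1$ norm at most $3$. On the circle, with normalized measure, define

$$F_1(\omega)=\sum_{m\ne0}V(m)\,r_{ww}(m)\,e^{im\omega},\qquad F_2(\omega)=\chi\sum_mV(m)\,r_{wv}(m)\,e^{im\omega}.$$

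An $R\times R$ Toeplitz or Hankel matrix with symbol $F$ has operator norm at most $\|F\|_\infty$ and trace norm at most $R\|F\|_1$.

Orthogonality gives $\mathbb E\|F_i\|_2^2\le8\alpha$. The sequence $r_{yy'}$ is the Fourier transform of a measure of total variation at most $|y||y'|/N$. Hence $\|F_2\|_1$ is a convex, $3/\sqrt N$-Lipschitz function of $w$. Likewise, $\|F_1\|_1$ is a supremum of quadratic forms of norm at most $4/N$. Adding $4|w|^2/N$, which is constant on our configurations, makes it convex and $16/\sqrt N$-Lipschitz on the cube. By (3),

$$\|F_1\|_1\le\alpha^{1/3},\qquad \|F_2\|_1\le\alpha^{1/3}\tag{7}$$

outside an event of probability $Ce^{-c\alpha^{2/3}N}$. Since $g_s\le s^{-R/2}$, that event contributes a negligible amount to the claimed bound.

*A partition into cells.* Put $\eta=\alpha^{1/6}$. Sample $F_1$ and $F_2$ at $32R$ equally spaced points, and round real and imaginary parts toward zero to multiples of $\eta$.

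For a trigonometric polynomial of degree at most $4R$, Bernstein's inequalities in $L^1$ and $L^\infty$ have two consequences. The mean modulus of the samples is at most twice the $L^1$ norm. The $L^\infty$ norm is at most twice the largest modulus of a sample.

Under (7), the rounded samples divided by $\eta$ form an integer vector of dimension $CR$ and of $\ell^1$ norm at most $C\eta R$. They therefore divide the event (7) into at most $e^{C\eta LR}$ cells. Fix a cell, and let $\Gamma_0$ be the value of $\tilde\Gamma$ at one of its members. On this cell

$$\|\tilde\Gamma-\Gamma_0\|\le C\eta,\qquad\|\Gamma_0-\operatorname{diag}(1,\chi^2\Gamma_v)\|_{\rm tr}\le C\alpha^{1/3}R .\tag{8}$$

*The martingale.* Choose the origin of the chain so that $\sum_{j=1}^R|b_j|^2\le4\alpha\delta R$; this is possible by averaging. Condition on $w_1,\dots,w_R$. Let $f$ be $w$ restricted to these sites, and put $e_j=\big((f_{j+k}/\sqrt N)_{k\le R},\,0\big)$. Then

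$$(X(w),\chi D)=\text{const}+\sum_{R<j\le N,\ j\notin S}w_j\,(c_j+e_j).$$

This has the form required in Lemma 6, with $\rho_j=4\alpha/s+|b_j|^2/s_1$. On the cell, its matrix $\Gamma$ is at most

$$B=(1+\eta)(\Gamma_0+C\eta)+(1+\eta^{-1})\sum_je_je_j^\top .$$

We have $\operatorname{Tr}\tilde\Gamma\le5R$ and $\sum|e_j|^2\le\alpha R$. The sites left out of the martingale contribute at most $6\alpha R+2\chi^2\delta^2N$ to $\operatorname{Tr}\tilde\Gamma$. Using $|c_j+e_j|^2\ge(1-\eta)|c_j|^2-|e_j|^2/\eta$, we may take $\Delta=C\eta R+2\chi^2\delta^2N$. Thus

$$\frac\Delta{2s}+C\sum_j\rho_j^2\le C\alpha^{1/12}R+C\,\frac{L^2\delta^2}\alpha N .$$

The last term is at most $\delta N/L$. By (8),

$$\ln\det(B+s)\ge\ln\det(\Gamma_0+s)\ge R\ln\big(s(1+s)\big)+\ln\det(1+\Gamma_v/s_1)-C\alpha^{1/4}R .$$

In dimension $2R$, the density $g_s$ at the point $(X(w)-a,\chi D)$ equals $(2\pi s)^{-R/2}g_s(X(w)-a)\,e^{-|D|^2/2s_1}$. Apply Lemma 6, average over $w_1,\dots,w_R$, and sum over the cells. This gives the proposition for $s\ge\alpha^{1/12}$, with $C\alpha^{1/12}$ in place of $\alpha^{1/105}$.

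*Passage to small $s$.* Let $s<\alpha^{1/12}$, and let $a$ maximize $p_{v,s}$. If $p_{v,s}(a)<e^{-LR}$ there is nothing to prove. Otherwise put $s_0=2\alpha^{1/12}$, and let $b$ be Gaussian with covariance $s_0-s$. It is flat with probability at least $\frac12$. By Proposition 5,

$$p_{v,s_0}(a)=\mathbb E\,p_{v,s}(a+b)\ge\tfrac12\,p_{v,s}(a)\,e^{-CL\alpha^{1/100}R}.$$

The bound already proved at $s_0$ completes the argument. ∎

With (2), the case $v=0$ gives the upper bound in Theorem 1.

## 5 The Golay–Bernasconi Approximation as a Lower Bound

We construct a trial measure under which $X$ is small and flat, at the entropy cost predicted by Golay. Its building block is a coupling of the correlations of an open chain with a Gaussian vector.

**Lemma 8.** *Let $\sigma_1,\dots,\sigma_\ell$ be uniform signs, with $\alpha'=R/\ell<1$. Put $Y_k=\ell^{-1/2}\sum_{j>k}\sigma_j\sigma_{j-k}$ for $k\le R$. There is a coupling of $\sigma$ with a standard Gaussian $G\in\mathbb R^R$ such that*

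$$\mathbb E\,(Y-G)(Y-G)^\top\le C\sqrt{\alpha'} .$$

*Proof.* Write $Y=\sum\sigma_ja_j$, where $a_j=(\sigma_{j-k})_{k\le R}/\sqrt\ell$ and $\sigma_i=0$ for $i\le0$. Let $\tau=\sqrt{\alpha'}$, let $z$ be an independent standard Gaussian, and let $P$ be any orthogonal projection, of rank $r$. We bound from below the mutual information $\mathcal I$ between $\sigma$ and $\tilde Y=P(Y+\sqrt\tau z)$.

For $j>R$, the variable

$$U_j=Pa_j\cdot\Big(\tilde Y-\sum_{i<j}\sigma_iPa_i\Big)$$

is a function of $\tilde Y$ and $\sigma_{<j}$. Orthogonality of martingale increments gives

$$\mathbb E\,\sigma_jU_j=\frac r\ell,\qquad\mathbb E\,U_j^2=\frac{\tau r}\ell+\sum_{i\ge j}\mathbb E(Pa_j\cdot a_i)^2 .$$

Each term with $i\ge j+R$ equals $r/\ell^2$. For $i=j+h$ with $0\le h<R$, the quadratic form $Pa_j\cdot a_i$ has variance at most $2r/\ell^2$ and mean $\ell^{-1}\sum_kP_{k,k+h}$. By the Cauchy–Schwarz inequality, the squares of these means sum to at most $Rr/\ell^2$. Hence

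$$\mathbb EU_j^2\le\frac r\ell\Big(\tau+3\alpha'+\frac{\ell-j}\ell\Big).$$

The chain rule, Pinsker's inequality and the Cauchy–Schwarz inequality now give

$$\mathcal I\ge\frac12\sum_j\mathbb E\Big[\mathbb E[\sigma_j\mid\tilde Y,\sigma_{<j}]^2\Big]\ge\sum_{j>R}\frac{(\mathbb E\sigma_jU_j)^2}{2\,\mathbb EU_j^2}\ge\frac r2\ln\frac{1+\tau}{\tau+3\alpha'} .$$

The differential entropy of $\tilde Y$ is $\mathcal I+\frac r2\ln(2\pi e\tau)$, and $Y$ has covariance at most $1$. Put $Y'=(Y+\sqrt\tau z)/\sqrt{1+\tau}$. It follows that every $r$-dimensional projection of $Y'$ has relative entropy at most $\frac r2\ln(1+3\tau)\le\frac32\tau r$ with respect to the standard Gaussian.

Let $\Lambda\ge0$ be a matrix, and use its eigenbasis, ordered by decreasing eigenvalue. Couple $Y'$ with $G$ one coordinate at a time, by the monotone coupling of the conditional laws. Talagrand's proof of the transportation inequality [16] shows that, for every $r$,

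$$\sum_{i\le r}\mathbb E(Y'_i-G_i)^2\le2\,\mathrm{KL}\big((Y'_i)_{i\le r}\,\big\|\,(G_i)_{i\le r}\big)\le3\tau r .$$

Also $\mathbb E(Y_i-Y_i')^2\le2\tau$. Summation by parts gives

$$\mathbb E\,(Y-G)\cdot\Lambda(Y-G)\le10\tau\operatorname{Tr}\Lambda .$$

The matrices $\mathbb E(Y-G)(Y-G)^\top$ obtained from all couplings form a bounded convex set. If its closure missed $\{B:B\le10\tau\}$, a separating functional would be a matrix $\Lambda\ge0$ contradicting the last inequality. So some coupling has the required bound. ∎

From now on $m=\lceil\alpha^{-1/40}\rceil$, and $\mathbb U$ is the uniform measure on configurations.

**Lemma 9.** *For every $s_*\in(0,1)$ there is a joint law $\mathbb Q$ of $\sigma$ and of a centered Gaussian $G$ with covariance $s_*$, such that*

$$\mathrm{KL}(\mathbb Q_\sigma\|\mathbb U)\le\frac R2\Big(\ln\frac1{s_*}-1+s_*+\frac1m\Big).$$

*Under $\mathbb Q$ we have $X(\sigma)=\vartheta G+\xi$, with a constant $0<\vartheta\le1$ and with*

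$$\|\hat\xi(p)\|_{L^q(\mathbb Q)}\le Cm^{-3/2}\sqrt R\quad\text{for every }p .$$

*The fourth moments of the $X_k$ are bounded by a function of $\alpha$.*

*Proof.* Cut the chain into $m^9$ blocks of length $\ell=\lfloor N/m^9\rfloor-R$, separated by gaps of length at least $R$. The gaps contain at most $m^9(R+1)$ sites, and $R/\ell\le Cm^{-31}$. Use independent copies of the coupling of Lemma 8 in the blocks, and independent uniform signs in the gaps.

Collect the blocks into $m$ groups of $m^8$. In group $i$, let $\bar Y_i$ and $\bar G_i$ be the sums of the vectors $Y$ and $G$, divided by $m^4$. The inequalities of Bonami and Rosenthal bound the $L^q$ norm of the transform of $\bar Y_i-\bar G_i$, at any frequency, by

$$C\big((R/\ell)^{1/4}+m^{-4+8/q}\big)\sqrt R\le Cm^{-2}\sqrt R .\tag{9}$$

Now change the measure by a density that depends only on $(\bar G_1,\dots,\bar G_m)$. We keep these vectors jointly Gaussian, with the $R$ coordinates independent of each other. In each coordinate, their $m\times m$ covariance matrix gets the eigenvalue $s_*$ on constant vectors and the eigenvalue $1+(1-s_*)/(m-1)$ on the orthogonal complement. This defines $\mathbb Q$.

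That covariance matrix has unit diagonal. So the law of any single group, together with the gaps, is unchanged, and (9) remains valid. The relative entropy of the change is $-R/2$ times the logarithm of the determinant of the matrix. This satisfies the stated bound, and passing to the spin marginal can only decrease it.

Take $G=m^{-1/2}\sum\bar G_i$ and $\vartheta=\sqrt{m^9\ell/N}$. The pairs of sites lying inside a block contribute $\vartheta m^{-1/2}\sum\bar Y_i$ to $X$. By (9) and Minkowski's inequality, this differs from $\vartheta G$ by an error of the allowed size.

Divide the remaining pairs into $m^9+1$ classes, according to which block they touch, if any. No pair touches two blocks. Each class gives a quadratic form in spins that are independent and uniform under $\mathbb Q$, with at most $2m^9(R+1)$ pairs at each distance. By Bonami's inequality, these classes contribute to $\|\hat\xi(p)\|_{L^q}$ at most

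$$Cm^9\sqrt{m^9\alpha R}\le m^{-2}\sqrt R .$$

The same decomposition bounds the fourth moments. ∎

*Proof of the lower bound in Theorem 1.* Lemma 9 gives $\mathbb E_{\mathbb Q}|X|^2\le(\sqrt{s_*}+Cm^{-3/2})^2R$.

If $s\ge m^{-2}$, take $s_*=s/(1+s)$. The Gibbs variational principle gives

$$\ln(2^{-N}Z)\ge-\frac{\mathbb E_{\mathbb Q}|X|^2}{2s}-\mathrm{KL}(\mathbb Q_\sigma\|\mathbb U)\ge-\frac R2\ln\Big(1+\frac1s\Big)-Cm^{-1/2}R ,$$

which is enough.

If $s<m^{-2}$, take $s_*=1/m$. Put $Y=X+\sqrt s\,z$, with $z$ an independent standard Gaussian. Under $\mathbb U$ the density of $Y$ is $p=p_{0,s}$. Under $\mathbb Q$ we have $\mathbb E|Y|^2\le(1+C/m)R/m$. So the differential entropy $\mathrm{Ent}(Y)$ is at most $\frac R2\ln(2\pi e/m)+CR/m$. Relative entropy does not increase in passing from $\sigma$ to $Y$, and therefore

$$\mathbb E_{\mathbb Q}\ln p(Y)\ge-\mathrm{Ent}(Y)-\mathrm{KL}(\mathbb Q_\sigma\|\mathbb U)\ge-\frac R2\ln2\pi-\frac{CR}m .\tag{10}$$

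In particular, $p^*=\max p\ge(2\pi)^{-R/2}e^{-CR/m}$.

By (10) and Proposition 7, the nonnegative variable $\ln p^*-\ln p(Y)$ has mean at most $2\alpha^{1/105}R$. With probability at least $2/3$, it is at most $6\alpha^{1/105}R$. Also $Y$ is flat with probability at least $2/3$. Indeed,

$$\mathbb E_{\mathbb Q}\|\hat Y\|_q^q\le(C\alpha^{1/80}\sqrt R)^q,$$

and the coordinates of $Y$ have fourth moments bounded uniformly in $N$.

Choose a point $a$ with both properties, and apply Proposition 5 with $b=-a$. We obtain $p(0)\ge(2\pi)^{-R/2}e^{-\alpha^{1/110}R}$. Together with (2), this completes the proof. ∎

## 6 The Two-Replica Computation

We now estimate the weight of a second configuration held at a fixed distance from an equilibrium one. This is the construction of Franz and Parisi [17]. First moment bounds for it are a standard route to shattering in random models [10–12].

The deterministic model has an additional difficulty. Special sets of flips can have a concentrated spectrum, and hence an abnormally low cost. We show that they carry negligible entropy. We do so by conditioning on a random subsample, in the spirit of Maurey's sampling argument and of the proofs of mean field bounds by correlation rounding [18].

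**Lemma 10.** *Uniformly for $\delta_-\le\delta\le\delta_+$,*

$$\sum_{v:\,|S|=\delta N}\det\Big(1+\frac{\Gamma_v}{s_1}\Big)^{-1/2}\le e^{o(1)\,\delta N}.$$

*Proof.* Let $u\in\mathbb R^R$ be a standard Gaussian. Since $u\cdot\Gamma_vu=|J_uv|^2$, the summand equals $\mathbb E_u\exp(-|J_uv|^2/2s_1)$.

Choose $K=K(\epsilon)$ so that $\mathbb E\min(u_1^2,K)\ge1-\epsilon/8$. Let $Q$ be the circulant matrix with eigenvalues $\min(\hat u(p)^2/2R,\,K)$, and let $(Q_k)_{k\in\mathbb Z_N}$ be its first row. Then

$$\frac{|J_uv|^2}{2s_1}\ge A\,v\cdot Qv,\qquad A=\frac R{Ns_1},$$

and $A\to L/(1-\epsilon)$ as $N\to\infty$.

*Good values of $u$.* Call $u$ good if $Q_0\ge1-\epsilon/4$, and if $\sum_{k\in\mathcal K}Q_k^2\le L^{-10}$ for every set $\mathcal K$ of at most $\delta N$ nonzero distances.

By Parseval's identity, the row $(Q_k)$ is a $2\sqrt{K/R}$-Lipschitz function of $u$. In particular, $\operatorname{Var}Q_k\le4K/R$. As $N\to\infty$, the variance of $\hat u(p)/\sqrt{2R}$ tends to $1$ for all but a vanishing fraction of the frequencies. Hence $\sum_{k\ne0}(\mathbb EQ_k)^2\to0$ and $\liminf\mathbb EQ_0\ge1-\epsilon/8$.

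For a fixed $\mathcal K$ we thus have $\mathbb E\sum_{\mathcal K}Q_k^2\le CL^{-12}$. Gaussian concentration shows that each condition in the definition fails with probability at most $Ce^{-cR/L^{10}}$. The number of sets $\mathcal K$ and the number of vectors $v$ are both at most $e^{CR/L^{11}}$. So the values of $u$ that are not good contribute at most $1$ to the whole sum.

*Energy.* Fix a good $u$, and give $v$ the law proportional to $e^{-Av\cdot Qv}$. Writing $\mathrm{Ent}$ for Shannon entropy,

$$\ln\sum_ve^{-Av\cdot Qv}=\mathrm{Ent}(v)-A\,\mathbb E\,v\cdot Qv .\tag{11}$$

Let $v'$ keep each entry of $v$ independently with probability $\varrho=L^{-3/2}$, and be zero elsewhere. Put

$$y=v-\mathbb E[v\mid v'],\qquad Q^\circ=Q-Q_0,\qquad \psi=Q^\circ(v-v'/\varrho).$$

Since $Q\ge0$ and $\mathbb E[y\mid v']=0$,

$$\mathbb E\,v\cdot Qv\ge\mathbb E\,y\cdot Qy=Q_0\,\mathbb E|y|^2+\mathbb E\,y\cdot \psi .$$

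Given $v$, each $\psi_j$ is a sum of independent centered terms. Let $\omega_j=\sum_{a\in S}(Q^\circ_{ja})^2$. Then

$$\omega_j\le L^{-10},\qquad\sum_j\omega_j\le K^2\delta N,\qquad\mathbb E[\psi_j^4\mid v]\le4\omega_j^2/\varrho^3 .$$

Hence $\mathbb E\sum \psi_j^4\le CL^{-11/2}\delta N$. Also $\mathbb E\sum|y_j|^{4/3}\le C\delta N$. By Hölder's inequality, $|\mathbb E\,y\cdot \psi|\le CL^{-11/8}\delta N$. Therefore

$$A\,\mathbb E\,v\cdot Qv\ge(1+\epsilon/2)\,L\,\mathbb E|y|^2-CL^{-3/8}\delta N .\tag{12}$$

*Entropy.* Every random variable $V$ with values in $\{0,\pm1\}$ satisfies

$$\mathrm{Ent}(V)\le(1+\epsilon/2)\,L\operatorname{Var}V+2\alpha^{1+\epsilon/4}.\tag{13}$$

If $\operatorname{Var}V>\epsilon/32$, the right side exceeds $\ln3$. Otherwise let $k$ be the integer nearest to $\mathbb EV$. Since $V$ takes integer values, $|\mathbb EV-k|\le2\operatorname{Var}V$. So $\mathbb E(V-k)^2\le(1+\epsilon/8)\operatorname{Var}V$. The Gibbs variational principle gives

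$$\mathrm{Ent}(V)\le(1+\epsilon/4)\,L\,\mathbb E(V-k)^2+\ln\big(1+2\alpha^{1+\epsilon/4}\big),$$

and (13) follows.

The vector $v'$ has on average $\varrho\delta N$ nonzero entries, so $\mathrm{Ent}(v')\le C\varrho L\delta N$. Apply (13) to each $v_j$ conditionally on $v'$. This gives

$$\mathrm{Ent}(v)\le CL^{-1/2}\delta N+(1+\epsilon/2)\,L\,\mathbb E|y|^2+2\alpha^{1+\epsilon/4}N .$$

Subtract (12). Since $\alpha^{1+\epsilon/4}=o(\delta_-)$, the right side of (11) is at most $o(1)\,\delta N$. ∎

*Proof of Theorem 2.* Our temperature range gives $s\le s_1$. A pair of configurations at distance $n=\delta N$ can be written in exactly one way as $(w+v,\,w-v)$. By (1),

$$\langle\Phi_n\rangle=\frac{2^{N-n}}Z\sum_v\mathbb E\exp\Big(-\frac{|X(w)+X(v)|^2+|D|^2}{2s}\Big)\le\frac{2^{N-n}(2\pi s)^{R/2}}Z\sum_v\max_ap_{v,s}(a).$$

Insert Theorem 1, Proposition 7 and Lemma 10. For $n\ge\delta_-N$ we have $\alpha^{1/110}R=o(n)$, and we obtain

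$$\langle\Phi_n\rangle\le2^{-n}e^{o(n)}\le e^{-0.69\,n}\qquad(\delta_-N\le n\le\delta_+N).$$

By Markov's inequality, the bounds in (a) hold outside a set of Gibbs weight $Ce^{-0.19\,\delta_-N}$.

Next apply Theorem 1 at $\beta$ and at $(1-\theta)\beta$, with $|\theta|\le\frac12$. This gives

$$\ln\langle e^{\theta\beta H}\rangle\le\theta\,\frac{2\beta R}{1+4\beta}+C\theta^2R+2\alpha^{1/110}R .$$

Taking $\theta=\pm c/L$ shows that

$$\Big|\beta H-\frac{2\beta R}{1+4\beta}\Big|\le\frac RL\tag{14}$$

outside a set of weight $2e^{-cR/L^2}$. Let $\Omega$ be the set where both (a) and (14) hold. It has the stated weight.

For (b), suppose that two points of $\Omega$ were at a distance in $[\delta_-N,\delta_+N]$. By (a), each would have higher energy than the other, which is impossible. Since $\delta_+>2\delta_-$, being at distance less than $\delta_-N$ is then an equivalence relation on $\Omega$. Its classes are the clusters.

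Each cluster has at most $e^{2L\delta_-N}\le e^{R/L}$ points. By (14) and Theorem 1, each point has weight $e^{-S_G+O(R/L)}$. This gives the weight of a cluster, and hence the number of clusters.

For (c), let $n=\lceil\delta_-N\rceil$. To get that far from $\sigma$, the chain must visit a point $\sigma'$ at distance exactly $n$. By stationarity of $\mu_{T'}$, the probability of being at $\sigma'$ at any given time is at most $\mu_{T'}(\sigma')/\mu_{T'}(\sigma)$. We have $H(\sigma')>H(\sigma)$ and $T'\le2T$. So these ratios sum to at most $\Phi_n(\sigma)\le e^{-n/2}$. A union bound over the $t$ steps finishes the proof. ∎

## 7 A Discussion of the Phase Diagram

In the window of Theorem 2, an equilibrium configuration keeps, with high probability, an overlap of at least $1-2\delta_-$ with its initial value for an exponentially long time. Almost all of the entropy $S_G$ counts distinct states. Yet, to the accuracy of Theorem 1, the free energy still has its high temperature form. This is the behavior expected between the dynamical and the static transition of a random model with one step of replica symmetry breaking.

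The barriers survive at all lower temperatures. Take $T=(1-\epsilon)T_d$ in part (c). The balls of radius $\delta_-N$ around $\sigma$ and $-\sigma$ are disjoint and have equal weight. So the mixing time is at least $c\,e^{\delta_-N/2}$ at every positive temperature up to $2(1-\epsilon)T_d$.

The order of magnitude of $T_d$ cannot be improved for barriers of this kind.

**Proposition 11.** *Let $\alpha<1/8$ and let $N$ be large. For every $\sigma$ and every $1\le n\le N/2$,*

$$\sum_{\sigma':\,d(\sigma,\sigma')=n}e^{-\beta(H(\sigma')-H(\sigma))}\ge\exp\Big[n\Big(\ln\frac Nn-32\alpha\beta\Big)\Big].$$

*Proof.* Flip a uniformly chosen set of $n$ spins. Let $m_r$ be the mean of the product of the flip signs at $r$ distinct sites. Then $1-m_4\le8n/N$ and $|m_2-m_4|\le4n/N$. Expanding the square,

$$\mathbb E\,C_k(\sigma')^2=m_4C_k^2+(1-m_4)N+2(m_2-m_4)C_{2k}\le C_k^2+16n .$$

So $\mathbb EH(\sigma')\le H(\sigma)+32\alpha n$. Now use Jensen's inequality and $\binom Nn\ge(N/n)^n$. ∎

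For $T\ge8T_d$, every sphere of radius $n\le\alpha N$ therefore weighs at least as much as its center. For $T\ge47\alpha$ the same holds at every radius up to $N/2$.

Three limitations should be kept in mind.

- We have not proved that the equilibrium dynamics becomes fast just above $T_d$. The constant $4$ is established only as sufficient for shattering.
- Our equilibrium results stop at temperatures of order $\alpha^{1+\gamma}$. The entropy $S_G$ vanishes much lower, at a temperature of order $2^{-2/\alpha}$, and we do not describe the static transition.
- The proof needs $\alpha$ to be extremely small, and we have made no effort on the constants. It gives no statement at $\alpha=1/2$.

## 8 Conclusions

We have shown that the low autocorrelation model, restricted to a sufficiently small fixed fraction of the distances, is a glass in a window of temperatures. Its Gibbs measure is spread over exponentially many states with exponentially long lifetimes. Their number, and the free energy, are those obtained by treating the correlations as independent, up to an error per correlation that vanishes with $\alpha$. In this regime, the glassy behavior without disorder proposed in [3, 4] is a theorem.

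The step that replaces the average over disorder is Proposition 5. It carries a coarse estimate of the density down to temperatures at which the system can no longer equilibrate. Extending the result to the full model, and down to the entropy crisis, remains open.
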